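# The Price of a Reusable Key: An Exact Privacy–Accuracy Law for Learnable Obfuscation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *learnable obfuscation* (Xiao, Suh and Devadas, CCS 2024) encodes records under a secret key so that a server can train directly on the encodings. Its definition protects the data only until a certain number of records has been released. We ask whether one key can be used forever, and at what cost.

We measure leakage by the squared maximal correlation $\Lambda$ between the whole dataset and its encoding, given the labels, with no limit on the number of records. For every balanced binary task, every encoding and every sample size, we prove that the server's signal-to-noise ratio is at most $\Lambda$ times that of the best plaintext learner. We then show that this bound is asymptotically exact, including its constant. A noise-free encoding, *sign mixing*, has leakage at most $1/k$ and multiplies the server's error by $k+o(1)$ on Gaussian halfspaces and other regular symmetric tasks. For Gaussian halfspaces, a variant trains in polynomial time and is optimal up to an absolute constant. For parities, padded matrix masking attains the bound, with leakage below $2^{-\lambda}$ for $\lambda$ extra samples.

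## CCS CONCEPTS

• **Security and privacy** → Information-theoretic techniques.

## KEYWORDS

learnable obfuscation; key reuse; maximal correlation; learning curves; matrix masking.

## 1 INTRODUCTION

A user who outsources training would like the server to see as little of her data as possible. Homomorphic encryption achieves this at a high computational cost. A lighter approach, pursued by InstaHide [11] and NeuraCrypt [19], is to encode the records so that ordinary learning still works on them.

Xiao, Suh and Devadas [18] formalized the keyed version of this approach as learnable obfuscation. Their definition has three thresholds. Learning succeeds after $\bar m_1$ records, the data are protected up to $\bar m_2$ records, and the encoding is protected up to $\bar m_3$ records. However, the trained model is tied to its key. Every later training record, and every query sent to the server, uses up part of the same allowance.

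Earlier results are of three kinds.

(a) **Chosen-Input Barriers**: Carlini et al. [4] give distinguishing attacks on unkeyed encodings. These extend to keyed encodings when the adversary has an encoding oracle [5]. The impossibility theorem of [18] lets the adversary enlarge the concept class with randomly labelled points and choose a distribution that uses them. None of these results bounds the leakage to a server that merely observes honest data.

(b) **Guarantees from Noise**: Mutual information and Fisher information bound the leakage of perturbed encodings [13, 18]. These guarantees depend on the noise, which also lowers the attainable accuracy.

(c) **Guarantees from the Key**: PEOPL [8] scores keyed encodings by the remaining entropy of the key. Decoy [17] bounds reconstruction error under a secret rotation. Such guarantees can leave some statistics fully exposed. A rotation, for instance, publishes every inner product.

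This leaves three questions. Can a single key protect *every* statistic of an *unlimited* dataset? How much accuracy must the server lose? Can the leakage be negligible? We answer them as follows.

(1) We prove a general barrier. If the best plaintext learner has squared error $e_0(n)$ after $n$ records, then leakage $\Lambda$ forces encoded error at least $e_0(n)/(\Lambda+e_0(n))$. For Gaussian halfspaces we turn this into an efficient one-bit attack on honest data, so computational assumptions cannot make the leakage negligible.

(2) We construct sign mixing, which leaves the labels unchanged and has leakage at most $1/k$ under unlimited key reuse. For regular symmetric tasks, the least encoded error at this leakage is
$$k\,e_0(n)+O(\log^3 n/n^2).$$
For Gaussian halfspaces in $\mathbb R^d$, where $e_0(n)=\Theta(d/n)$, we also achieve the optimal order $kd/n$ in polynomial time.

(3) For parities, we compute the leakage of padded matrix masking exactly. It is exponentially small in the padding length and meets the barrier.

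To our knowledge, these are the first matching upper and lower bounds on the privacy–accuracy tradeoff of learnable obfuscation.

## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 Learning Tasks

A *task* consists of a class $C$ of concepts $h:\mathcal X\to\{\pm1\}$, a prior $\pi$ on $C$, and a distribution $D$ on $\mathcal X$. We draw $h\sim\pi$, draw $x_1,x_2,\ldots$ independently from $D$, and set $y_i=h(x_i)$. As in [18], tasks are *balanced*: $\mathbb E_D h=0$ for every $h$. We make the usual measurability assumptions and ignore null sets.

**Definition 1** (Symmetric and Regular Tasks). *A task is symmetric if an involution $x\mapsto -x$ preserves $D$ and satisfies $h(-x)=-h(x)$ for all $h\in C$. A symmetric task is regular if:*

- *$C$ and $\pi$ are invariant under $h\mapsto-h$;*
- *$C$ has finite VC dimension $v$;*
- *for some finite $\vartheta$, $D(\mathrm{DIS}(h,r))\le\vartheta r$ for all $h\in C$ and $r>0$.*

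*Here $\mathrm{DIS}(h,r)$ is the set of points at which $h$ disagrees with some $h'\in C$ satisfying $D(h'\ne h)\le r$.*

The last condition bounds Hanneke's disagreement coefficient [10].

### 2.2 Learning Curves

Given $n$ training records, write $y=y_{n+1}$ for the test label. The Bayes prediction and the plaintext learning curve are
$$\mu=\mathbb E[y\mid x_1,\ldots,x_{n+1},y_1,\ldots,y_n],\qquad e_0(n)=\mathbb E(y-\mu)^2 .$$

Our running example is *Gaussian halfspaces*. Here $d\ge2$, $D=\mathcal N(0,I_d)$ and $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $w$ uniform on the unit sphere. Appendix A proves the following standard facts.

**Lemma 1.** *Gaussian halfspaces form a regular task with $v=d$ and $\vartheta=\pi\sqrt d$. For $n\ge d$,*
$$\frac{d-1}{19n}\le e_0(n)\le\frac{4d}{n}.$$

## 3 LEARNABLE OBFUSCATION WITH A REUSABLE KEY

### 3.1 Definition

An *obfuscation* $T$ draws a key $\theta$ once, independently of the data. It encodes each record as $z_i=T(x_i,\theta)$, possibly using fresh private coins. After $N$ records, the server holds $Z=(z_i)_{i\le N}$ and $Y=(y_i)_{i\le N}$, while $X=(x_i)_{i\le N}$ stays with the user. Labels are public, as in [8] and in the privacy analysis of [18].

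Following [18], utility is accuracy on encoded records. The encoded learning curve is $e_T(n)=\mathbb E(y-\nu)^2$, where
$$\nu=\mathbb E[y\mid z_1,\ldots,z_{n+1},y_1,\ldots,y_n].$$

**Definition 2** (Leakage). *The leakage $\Lambda(T)$ is the least number such that, for every $N$ and every square-integrable $f=f(h,X)$ with $\mathbb E[f\mid Y]=0$,*
$$\mathbb E\big[\mathbb E[f\mid Z,Y]^2\big]\le\Lambda(T)\,\mathbb E f^2. \tag{1}$$

Thus $\Lambda$ is the largest fraction of a statistic's variance that the release explains, once the labels are accounted for. It is a label-conditional version of maximal correlation secrecy [12]. A secret rotation of Gaussian data has $\Lambda=1$.

### 3.2 Adversarial Inference

**Proposition 1.** *An obfuscation with leakage $\Lambda$ has the following properties for every $N$, against unbounded adversaries.*

*(a) The mean squared error in reconstructing any square-integrable vector statistic of $(h,X)$ is at least $1-\Lambda$ times the least error achievable from $Y$ alone.*

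*(b) The probability of guessing any discrete, possibly randomized, attribute of $(h,X)$ exceeds the best probability achievable from $Y$ alone by at most $\sqrt\Lambda$.*

*(c) If $\pi$ is invariant under negation, any classifier computed from the release has expected accuracy at most $(1+\sqrt\Lambda)/2$ on fresh plaintext.*

The proof is in Appendix A. Part (b) includes membership of a fixed point in the dataset. Part (c) limits the server's use of the model on raw data, which is the purpose of model security in [18].

These are average-case guarantees. The adversary knows the task and the scheme, but has no plaintext–ciphertext pairs. We do not claim chosen-plaintext security, or PAC Privacy for arbitrary success criteria. For example, the construction below can be broken with known plaintexts, and allows the server to list $k$ candidate datasets that include the true one.

### 3.3 A Construction

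We would like to hide each record among $k-1$ decoys. To be convincing, the decoys must have the same label as the real record. But the encoder does not know $h$, and at test time it does not know the label. Sign mixing resolves this by spreading the label over all $k$ positions.

**Algorithm 1** Sign Mixing for a Symmetric Task

> **Key.** Draw $J$ uniformly from $[k]$. Draw independent decoy concepts $h_j\sim\pi$ for $j\ne J$.
>
> **Encoding of $x$.** Draw fresh independent blocks $z_j\sim D$ for $j\ne J$, and set
> $$z_J=\Big(\prod_{j\ne J}h_j(z_j)\Big)\,x .$$
> Output $z=(z_1,\ldots,z_k)$.
>
> **Training and inference.** The server fits a product of $k$ predictors, one for each block. Test records are encoded in the same way as training records.

The encoder must be able to sample from $D$ and $\pi$. With $h_J=h$, the original label satisfies
$$y=\prod_{j=1}^k h_j(z_j). \tag{2}$$
If $C$ has VC dimension $v$, these products have VC dimension $O(kv\log 2k)$ by Sauer's lemma. The encoded task is therefore statistically learnable to arbitrarily small error.

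## 4 BARRIER TO KEY REUSE

### 4.1 Intuition

A record that is hard for the plaintext Bayes learner is also hard for the server. The server can observe its own mistakes, because it holds the labels. If it makes few other mistakes, it learns which plaintext records are hard. Privacy therefore requires the unavoidable mistakes to be hidden among additional ones.

### 4.2 Impossibility Results

**Theorem 1** (Barrier). *Consider any balanced task and any obfuscation $T$ with leakage $\Lambda$. Fix $n$ and the $n$ training labels, and let $e_0$ and $e_T$ be the errors conditional on those labels. Then*
$$e_0(1-e_T)\le\Lambda\,e_T(1-e_0). \tag{3}$$
*In particular, $e_T\ge e_0/(\Lambda+e_0)$ whenever $e_0>0$. For symmetric tasks, these inequalities also hold for the unconditional curves $e_0(n)$ and $e_T(n)$.*

The proof is in Appendix B. If we call $(1-e)/e$ the signal-to-noise ratio of a Bayes predictor with error $e$, then (3) reads
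$$\mathrm{SNR}_{\mathrm{encoded}}(n)\le\Lambda\cdot\mathrm{SNR}_{\mathrm{plaintext}}(n).$$

Maximal correlation can be large because of very rare events, or because of an inefficient estimator. The next theorem shows that the barrier depends on neither.

**Theorem 2** (Efficient Attack on Honest Data). *Consider any obfuscation of Gaussian halfspaces. Suppose a learner $\mathsf{Alg}$, trained on $n\ge d$ encoded records, predicts $\hat y\in[-1,1]$ with $\mathbb E(y-\hat y)^2\le\varepsilon\le1/4$.*

*There is a randomized one-bit attribute of $N=O(n^4)$ plaintext records that is uniform and independent of their labels. An adversary that sees only the release, and makes polynomially many calls to $\mathsf{Alg}$, guesses this attribute with probability at least*
$$\frac12+\frac1{192}\sqrt{\frac{e_0(n)}{\varepsilon}}.$$
*Moreover, $\mathsf{MI}(X;Z\mid Y)\to\infty$ as $N\to\infty$.*

The proof is in Appendix C.

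### 4.3 Implications

By Lemma 1, any polynomial-time learner for encoded Gaussian halfspaces yields a polynomial-time attack with advantage $\Omega(\sqrt{d/n})$. Unlike the attack in [18], it changes neither the class nor the distribution.

The last claim of Theorem 2 explains our choice of privacy measure. On this task, the total mutual information used in [18] is unbounded under key reuse for every useful encoding.

## 5 PRIVACY AND ACCURACY OF SIGN MIXING

### 5.1 Privacy under Unlimited Reuse

**Theorem 3.** *For every symmetric task, Algorithm 1 has leakage at most $1/k$.*

The proof is in Appendix D. Even a server that learns all $k$ concepts obtains no information about $J$. The $k$ choices of $J$ decode the release into $k$ datasets, and these are independent given the labels.

### 5.2 The Exact Tradeoff

The server sees only the product (2), so it appears to have much less information than $k$ separately labelled datasets would provide. On regular tasks the difference is of lower order. A record is rarely uncertain in two blocks at once, and when only one block is uncertain, the product determines its label.

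**Theorem 4** (Exact Law). *Fix a regular task and an integer $k\ge2$. As $n\to\infty$,*
$$\inf_{T:\ \Lambda(T)\le1/k}e_T(n)=k\,e_0(n)+O\!\left(\frac{\log^3n}{n^2}\right), \tag{4}$$
*and Algorithm 1 attains (4).*

*The server can also compute $k$ predictors with the following property. With probability $1-O(\log^2n/n)$, the $J$-th equals the plaintext Bayes predictor, up to a global sign that the user can determine.*

The proof, with explicit remainder terms, is in Appendix E. For Gaussian halfspaces, (4) says that leakage $1/k$ costs exactly a factor $k+o(1)$ in encoded error. Proposition 1 and Theorem 2 give the corresponding answer for one-bit attributes. At this error, the smallest achievable worst-case guessing advantage is $\Theta(k^{-1/2})$.

The second part of Theorem 4 shows who bears the cost. The server's accuracy must fall, but with probability tending to one the key holder receives the same model as she would from plaintext training.

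A task without the involution of Definition 1 can be given one. Attach a private fair sign $b$ to each record and use the concepts $\tilde h(x,b)=b\,h(x)$. This preserves $e_0$, $v$ and $\vartheta$. Our results then apply to the new task, in which the user releases $by$ and removes $b$ from each prediction.

### 5.3 Training in Polynomial Time

The learner in Theorem 4 must find a consistent product of $k$ concepts, which may be computationally hard. For Gaussian halfspaces we avoid this by giving a small fraction of the records only two blocks.

**Algorithm 2** Sign Mixing with Short Records

> **Layout.** There are $2k$ slots, named $1,\ldots,k,1',\ldots,k'$. The group $E_0=\{1,\ldots,k\}$ has probability $1-1/k$. Each group $E_j=\{j,j'\}$, for $j\in[k]$, has probability $1/k^2$.
>
> **Key.** Draw $J$ uniformly from $[k]$. The *active* slots are $J$ and all $j'$ with $j\ne J$, so each group has exactly one. Independently, give each active slot $u$ a uniform orthogonal matrix $R_u$, and each inactive slot a uniform unit vector $w_u$.
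>
> **Encoding of $x$.** Draw a group $E$, and let $a$ be its active slot. Draw independent $z_u\sim\mathcal N(0,I_d)$ for $u\in E\setminus\{a\}$, and set
> $$z_a=\Big(\prod_{u\in E\setminus\{a\}}h_{w_u}(z_u)\Big)R_ax.$$
> Output $E$ and $(z_u)_{u\in E}$.

**Theorem 5.** *Let $k\ge2$. For Gaussian features and every prior on $w$, Algorithm 2 has leakage at most $2/k$, and its release is independent of $w$. For $n\ge\mathrm{poly}(k,d)$, a polynomial-time learner has expected encoded misclassification rate at most $13kd/n$.*

*Conversely, under the uniform prior and for $n\ge kd$, every obfuscation with leakage at most $2/k$ forces misclassification rate at least $k(d-1)/(456n)$.*

The proof is in Appendix F. Since the prior may be a point mass, the privacy guarantee holds even if the adversary knows the target halfspace.

## 6 NEGLIGIBLE LEAKAGE FROM MATRIX MASKING

Theorem 1 leaves room for negligible leakage when the plaintext error decays exponentially. Consider *parities*: $x$ is a uniform row vector in $\mathbb F_2^d$ with $d\ge2$, $w$ is a uniform nonzero column vector, and the label is $(-1)^{xw}$.

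Let $m=d+\lambda$. The key is a uniform invertible matrix $W\in\mathbb F_2^{m\times m}$. The encoding is
$$T(x)=(x,r)W,$$
where $r\in\mathbb F_2^\lambda$ is fresh and uniform.

**Theorem 6.** *The release of this obfuscation is independent of $w$, and*
$$\Lambda(T)=\frac{2^{d-1}-1}{2^{m-1}-1}\le2^{-\lambda},\qquad \lim_{n\to\infty}\frac{e_T(n)}{e_0(n)}=\frac1{\Lambda(T)}.$$
*Every obfuscation $T'$ of parities satisfies $\liminf_n e_{T'}(n)/e_0(n)\ge1/\Lambda(T')$. Under $T$, Gaussian elimination finds the encoded concept from $d+\lambda+t$ records, except with probability at most $2^{-t}$.*

The proof is in Appendix G. The same law thus has very different consequences for our two examples. Halving the leakage doubles the number of records needed for halfspaces at small error. For parities, it requires one more record.

## 7 ADDITIONAL RELATED WORK

**Maximal Correlation Secrecy**: Li and El Gamal [12] showed that a short key can make maximal correlation small for arbitrarily long messages. Asoodeh et al. [1] used it as a privacy constraint. Parts (a) and (b) of Proposition 1 are conditional versions of known consequences of this measure. Cohen, D'Oliveira and Sprintson [6] obtained nearly matching bounds for additive low-rank masks in outsourced matrix multiplication. Their masks are fresh for each use, and their converse assumes a rank constraint. Our converse assumes only that the server can learn.

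**Decoys and Random Subspaces**: Hiding data among fake records goes back at least to Rivest's chaffing [16]. InstaHide [11] uses random signs, and the learnable noise of [18] combines private records with a second learnable dataset and concatenates their labels. Sign mixing retains the single original label. The privacy of Theorem 6 is related to the leakage resilience of random subspaces [3]. What we add is the exact conditional leakage and its optimality among all obfuscations.

**Statistical Tools**: The proof of Theorem 1 adapts Fisher's observation [9] that an estimator's efficiency is its squared correlation with an efficient estimator. The factor $1/k$ in Theorem 3 is the familiar squared maximal correlation between one of $k$ independent, identically distributed terms and their sum [7].

## 8 CONCLUSION

A single key can protect every statistic of an unlimited dataset, in the sense of Definition 2, while the server learns the labels to arbitrary accuracy. For Gaussian halfspaces and parities, at the leakage levels our constructions provide, the optimal asymptotic increase in encoded error is exactly the reciprocal of the leakage. We do not know whether the barrier can be attained for general non-symmetric tasks with unchanged labels, or whether the exact constant for halfspaces can be attained in polynomial time.

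## A PROOFS OF LEMMA 1 AND PROPOSITION 1

**Lemma 1.** Symmetry, invariance under negation and $v=d$ are standard. We use two facts here and in Appendix F.

First, for every unit vector $w$,
$$\Pr\big(|\langle w,x\rangle|\le\alpha\|x\|\big)\le\alpha\sqrt d. \tag{5}$$
For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. For $d=2$ and $\alpha\le1$, the probability is $(2/\pi)\arcsin\alpha\le\alpha$. If $D(h_w\ne h_{w'})\le r$, then $\|w-w'\|\le\pi r$. Hence (5) gives $\vartheta=\pi\sqrt d$.

Second, consider the *maximum-margin learner*, which returns the least-norm $\tilde w$ satisfying $y_i\langle\tilde w,x_i\rangle\ge1$ for all $i$. By the optimality conditions and Carathéodory's theorem for cones, at most $d$ constraints determine $\tilde w$. Deleting any other record leaves $\tilde w$ unchanged. Exchangeability of $K+1$ records then gives
$$\text{expected misclassification rate after $K$ records}\le\frac d{K+1}. \tag{6}$$
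A misclassification has squared loss 4, so $e_0(n)\le4d/n$.

For the lower bound, let $w'$ be a fresh sample from the posterior of $w$. Then
$$e_0(n)=1-\mathbb E[h_w(x)h_{w'}(x)]=\tfrac2\pi\,\mathbb E\angle(w,w').$$
The training hyperplanes cut the sphere into at most $2\sum_{i<d}\binom ni\le2(3n/(d-1))^{d-1}$ cells [14, Section 6.1]. A cap of angular radius $r\le\pi/2$ has measure at most $r^{d-1}/2$, because the projection of the sphere onto a hyperplane has radially increasing density.

The vectors $w$ and $w'$ are independent and uniform in a common cell, which is chosen with probability equal to its measure. Each cell therefore contributes at most $r^{d-1}/2$ to $\Pr(\angle(w,w')\le r)$. At $r=(d-1)/(6n)$ this probability is at most $1/2$. Hence $e_0(n)\ge r/\pi\ge(d-1)/(19n)$. ∎

**Proposition 1.** For (a), apply (1) to each coordinate minus its conditional mean given $Y$, and use Pythagoras.

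For (b), let $p_s$ and $q_s$ be the probabilities that the attribute equals $s$, given $Y$ and given $(Z,Y)$ respectively. Apply (1) to $\Pr(\text{attribute}=s\mid h,X)-p_s$ and sum over $s$. This gives $\mathbb E\|q-p\|_2^2\le\Lambda$. The claim follows from $\max_s q_s\le\max_s p_s+\|q-p\|_2$.

For (c), balance makes $Y$ independent of $h$. For each fixed $x$, the statistic $f=h(x)$ is therefore centered given $Y$. By (1), its correlation with any $\pm1$ prediction is at most $\sqrt\Lambda$. Average over $x$. ∎

## B PROOF OF THEOREM 1

Take $N=n+1$, and condition all expectations on the specified training labels. Inequality (1) survives this conditioning, since we can multiply $f$ by the indicator of those labels.

Put $a=\mathbb E\mu^2=1-e_0$ and $b=\mathbb E\nu^2=1-e_T$. By balance, $y$ is a fair sign. Since $\mathbb E\mu=0$ and $\mathbb E[\mu y]=a$, we have $\mathbb E[\mu\mid y]=ay$.

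Given the features and the training labels, $Z$ is independent of $y$. Hence $\mathbb E[\mu\nu]=\mathbb E[y\nu]=b$.

Define
$$f=\mu-ay,\qquad g=\nu-by.$$
Then $\mathbb E[f\mid Y]=0$, and $g$ is a function of the release. Expanding gives
$$\mathbb Ef^2=a(1-a),\qquad \mathbb Eg^2=b(1-b),\qquad \mathbb E[fg]=b(1-a).$$
By Cauchy–Schwarz and (1),
$$b^2(1-a)^2=\mathbb E\big[\mathbb E[f\mid Z,Y]\,g\big]^2\le\Lambda\,a(1-a)\,b(1-b).$$
If $b(1-a)=0$, then (3) is immediate. Otherwise, divide by $b(1-a)$.

For symmetric tasks we use the following observation:
$$\text{for fixed $h$ and $x\sim D$, the point $h(x)x$ is independent of the fair sign $h(x)$.} \tag{7}$$
Indeed, negating $x$ preserves $D$, fixes that point and flips the sign. The posterior of $h$ depends only on the points $y_ix_i$, so the conditional error $e_0$ is the same for all training labels. Since (3) is affine in $e_T$, we may average it over the labels. ∎

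## C PROOF OF THEOREM 2

Write $e_0=e_0(n)$ and $\gamma=\sqrt{e_0/\varepsilon}$. Bayes optimality gives $e_0\le\varepsilon$, so $e_0\le\gamma\le1$.

**One batch.** Divide the records into batches of size $n+1$. Given $\omega=(w,\theta)$, the batches are independent and identically distributed. In each batch, use the last record as the test record and set
$$F=1-y\mu,\qquad G=1-y\hat y.$$
Both lie in $[0,2]$, and the adversary can compute $G$.

The variable $F$ depends only on the vectors $y_ix_i$ and is invariant under a common rotation of them. By (7), its copies are mutually independent and independent of $(\omega,Y)$. We have $\mathbb EF=\mathbb EF^2=e_0$. Orthogonality of the Bayes residual gives
$$\mathbb E[FG]=\mathbb E[(y-\mu)(y-\hat y)]=e_0.$$
Also, $\mathbb EG^2\le\varepsilon$, so $\mathbb EG\le1/2$.

**A pair of batches.** From two batches form
$$U=\frac{F-F'}{\sqrt{2e_0}},\qquad V=\frac{G-G'}{\sqrt{2\varepsilon}}.$$
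Both are bounded in absolute value by $\sqrt{2/e_0}$. Given $\omega$, the pair $(U,V)$ is symmetric under negation. Define
$$s=\mathbb E[U^2+V^2\mid\omega],\qquad c=\mathbb E[UV\mid\omega]=\frac{\mathbb E[FG\mid\omega]-e_0\mathbb E[G\mid\omega]}{\sqrt{e_0\varepsilon}}.$$
Both terms in the numerator lie in $[0,2e_0]$. Therefore
$$\mathbb Es\le2,\qquad |c|\le2\gamma,\qquad \mathbb Ec\ge\gamma/2. \tag{8}$$

**The attribute and the guess.** Take $L=(19n)^3$ pairs of batches, so that $L\ge e_0^{-3}$ by Lemma 1. Put $t=1/(4\sqrt L)$. The attribute $\sigma$ is a random sign with mean $\sin(t\sum_\ell U_\ell)$. By symmetry, it is uniform and independent of $Y$. The adversary outputs a random sign $\hat\sigma$ with mean $\sin(t\sum_\ell V_\ell)$.

Let $\phi_\pm=\mathbb E[\cos t(U\pm V)\mid\omega]$. Both lie in $[1-t^2s,1]$, and $1-t^2s>0$. Conditional independence, symmetry and the mean value theorem give
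$$\mathbb E[\sigma\hat\sigma\mid\omega]=\frac{\phi_-^L-\phi_+^L}{2}=\kappa L\,\mathbb E[\sin(tU)\sin(tV)\mid\omega],$$
where $1\ge\kappa\ge(1-t^2s)^{L-1}\ge\max\{0,1-s/16\}$.

The inequality $|\sin p\sin q-pq|\le|pq|(p^2+q^2)/6$ yields
$$\left|L\,\mathbb E[\sin(tU)\sin(tV)\mid\omega]-\frac c{16}\right|\le\frac1{192Le_0^2}\le\frac\gamma{192}.$$
By (8), $\mathbb E[\kappa c]\ge\gamma/2-2\gamma\cdot2/16=\gamma/4$. Thus
$$\mathbb E[\sigma\hat\sigma]\ge\frac\gamma{64}-\frac\gamma{192}=\frac\gamma{96},$$
and the guess is correct with probability at least $1/2+\gamma/192$.

**Mutual information.** Let $L\to\infty$. The average of $U_\ell V_\ell$ converges almost surely to $c$, and $c\ge\gamma/2$ with positive probability.

Suppose instead that $X$ and $Z$ are drawn independently given $Y$. Then the $U_\ell$ are independent, centered and independent of the bounded $V_\ell$, so the average converges to zero.

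The event that the average exceeds $\gamma/4$ thus has probability bounded away from zero under the first law, and vanishing probability under the second. By data processing, their KL divergence tends to infinity. That divergence is $\mathsf{MI}(X;Z\mid Y)$. ∎

## D PROOF OF THEOREM 3

Write $z_{ij}$ for block $j$ of record $i$. Fix $h$, the key and the decoy blocks. Each $z_{iJ}$ is then a fixed sign times $x_i$, so it has law $D$.

It follows that, for every value of $J$, the concepts $h_1,\ldots,h_k$ and all the blocks are mutually independent, with laws $\pi$ and $D$ respectively. Hence
$$\Omega=(h_1,\ldots,h_k,Z)$$
is independent of $J$. By (2), $\Omega$ determines the release.

Put $p_{ij}=h_j(z_{ij})z_{ij}$ and $X^{(j)}=(y_ip_{ij})_{i\le N}$. Equation (2) and the encoding rule give $(h,X)=(h_J,X^{(J)})$.

By (7), the $k$ tuples $(h_j,p_{1j},\ldots,p_{Nj})$ are independent and identically distributed. They are also independent of all the signs $h_j(z_{ij})$, and hence of $Y$. Given $Y$, the candidates $(h_j,X^{(j)})$ are therefore independent copies of $(h,X)$.

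Let $\mathbb E[f\mid Y]=0$. Since $J$ is uniform given $\Omega$,
$$\mathbb E[f\mid\Omega]=\frac1k\sum_{j=1}^k f(h_j,X^{(j)}).$$
The summands are centered and independent given $Y$, so this average has second moment $\mathbb Ef^2/k$. Conditioning on $(Z,Y)$ in place of $\Omega$ can only decrease the second moment. ∎

## E PROOF OF THEOREM 4

We use the following bound [2]. If a class has growth function $\Pi$ and $n\ge8/r$, then the probability that some hypothesis consistent with $n$ independent realizable examples has error above $r$ is at most $2\Pi(2n)2^{-rn/2}$.

Put $r=12kv\log_2(n)/n$, and take $n\ge3$ large enough that $r\le1/4$. Let $\mathcal V$ be the set of tuples in $C^k$ whose products fit the encoded training set. Let $\mathcal G$ be the event that all these products have error at most $r$. The product class has $\Pi(2n)\le(2n+1)^{kv}\le n^{2kv}$, so $\Pr(\mathcal G^c)\le n^{-3}$.

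**Recovering the block labels.** Assume $\mathcal G$, and take $(h'_1,\ldots,h'_k)\in\mathcal V$. Independence of the blocks gives
$$\prod_j\mathbb E_D[h_jh'_j]\ge1-2r>0.$$
Let $s_j$ be the sign of the $j$-th factor. Then $\prod_js_j=1$, and each $s_jh'_j$ is within distance $r$ of $h_j$. Thus $s_jh'_j=h_j$ outside $A_j=\mathrm{DIS}(h_j,r)$.

Let $\mathcal H$ be the event that no training record has $z_{ij}\in A_j$ for two different indices $j$. A union bound gives $\Pr(\mathcal H^c)\le n(k\vartheta r)^2/2$. On $\mathcal G\cap\mathcal H$, the equality
$$s_jh'_j(z_{ij})=h_j(z_{ij}) \tag{9}$$
holds in all but at most one block of each record. The products of the two sides over $j$ both equal $y_i$, so it holds in the remaining block too.

**The learner.** The server picks any tuple in $\mathcal V$. For each $j$, it applies the plaintext Bayes learner to $(z_{ij},h'_j(z_{ij}))_{i\le n}$, obtaining $\mu'_j$. If all products from $\mathcal V$ agree at the test point, it returns their common value. Otherwise, it returns $\prod_j\mu'_j(z_j)$.

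Let $\mu_j$ be the Bayes predictor trained on the true labels of block $j$. Since $\pi$ is invariant under negation, (9) gives $\mu'_j=s_j\mu_j$ on $\mathcal G\cap\mathcal H$. The true tuple belongs to $\mathcal V$, so a unanimous prediction is always correct. On this event, the server's loss is therefore at most that of $\prod_j\mu_j(z_j)$.

The $k$ blocks are independent copies of the plaintext problem. Hence
$$\mathbb E\Big(y-\prod_j\mu_j(z_j)\Big)^2=1-(1-e_0(n))^k\le ke_0(n).$$

On $\mathcal G\setminus\mathcal H$, the prediction is unanimous unless some test block lies in its set $A_j$. That has conditional probability at most $k\vartheta r$. The loss never exceeds 4, so
$$e_T(n)\le ke_0(n)+2n(k\vartheta r)^3+4n^{-3}.$$
With Theorem 3, this proves the upper bound in (4).

**The converse.** For $\Lambda(T)\le1/k$, Theorem 1 gives
$$e_T(n)\ge\frac{ke_0(n)}{1+ke_0(n)}\ge ke_0(n)-k^2e_0(n)^2.$$
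The bound from [2], applied to $C$, gives $e_0(n)=O(v\log n/n)$. This proves (4).

**The user's model.** Block $J$ with its true labels is the plaintext training set with some pairs $(x_i,y_i)$ replaced by $(-x_i,-y_i)$. These replacements do not change the posterior, so $\mu_J$ is the plaintext Bayes predictor. On $\mathcal G\cap\mathcal H$, the server has computed $s_J\mu_J$. The user knows $h(z_{1J})$, and finds $s_J$ by comparing it with $h'_J(z_{1J})$. ∎

## F PROOF OF THEOREM 5

**Lemma 2.** *If the release is independent of $h$, it suffices to verify (1) for statistics with $\mathbb E[f\mid h,Y]=0$.*

*Proof.* Let $\mathbb E[f\mid Y]=0$ and $\bar f=\mathbb E[f\mid h,Y]$. Independence gives $\mathbb E[\bar f\mid Z,Y]=\mathbb E[\bar f\mid Y]=0$. Replacing $f$ by $f-\bar f$ preserves the left side of (1) and does not increase the right side. ∎

**Privacy.** Fix $w$. For active slots, put $w_u=R_uw$. For inactive slots, we may also realize $w_u$ as $R_uw$, with an independent uniform orthogonal $R_u$. A record in group $E$ has label $\prod_{u\in E}h_{w_u}(z_u)$.

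Let $\Omega$ consist of all the matrices, groups and blocks. As in Appendix D, the blocks are independent standard Gaussians given the matrices, the groups and $J$. Thus $\Omega$ is independent of $J$. The $w_u$ are independent and uniform whatever $w$ is, so the release is independent of $w$.

For each occupied slot, put $p_{iu}=h_{w_u}(z_{iu})R_u^{-1}z_{iu}$. Given the matrices, groups and labels, these are independent Gaussians conditioned on $\langle w,\cdot\rangle>0$. Define record $i$ of $X^{(j)}$ to be $y_ip_{iu}$, where $u$ is the slot that would be active if $J=j$. Then $X=X^{(J)}$.

For $j\ne l$, the datasets $X^{(j)}$ and $X^{(l)}$ use the same slot exactly when the record's group is $E_t$ with $t\notin\{0,j,l\}$. This has probability $q=(k-2)/k^2$, independently across records and independently of $Y$. Given $(w,Y)$, one dataset is thus obtained from the other by keeping each record with probability $q$ and resampling it otherwise.

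Let $f$ be centered given $(w,Y)$, and let $f=\sum_{S\ne\emptyset}f_S$ be its orthogonal Efron–Stein decomposition under this conditional product law. The resampling operator multiplies $f_S$ by $q^{|S|}$ [15, Section 8.3]. Hence
$$\mathbb E[f(w,X^{(j)})f(w,X^{(l)})]\le q\,\mathbb Ef^2.$$
So $\mathbb E[f\mid w,\Omega]=k^{-1}\sum_jf(w,X^{(j)})$ has second moment at most $(1/k+q)\mathbb Ef^2\le(2/k)\mathbb Ef^2$. Lemma 2 completes the bound.

**Coarse estimates.** Put $\alpha=1/(4k\sqrt d)$. The random matrix that equals $k^2y\,z_jz_{j'}^{\top}$ for records in group $E_j$, and zero otherwise, has mean $(2/\pi)w_jw_{j'}^{\top}$. Its entries have subexponential norm $O(k^2)$.

For $n\ge\mathrm{poly}(k,d)$, the first $\lfloor n/2\rfloor$ records have both of the following properties with probability at least $1-1/n$.

- All $k$ empirical matrices are within $\alpha/10$ of their means in operator norm. This follows from Bernstein's inequality and a union bound over the entries.
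- Every group has a record with $|\langle w_u,z_u\rangle|>2\alpha\|z_u\|$ in all its slots. By (5), each record of the group has this property with probability at least $1/2$.

Assume both properties. Let $\hat w_j$ and $\hat w_{j'}$ be the top singular vectors of the $j$-th empirical matrix. The singular vector equations bound the component of $\hat w_u$ orthogonal to $w_u$ by
$$\frac{\alpha/10}{2/\pi-\alpha/10}\le\frac\alpha5.$$
Thus $\|\hat w_u-s_uw_u\|\le\alpha$ for some sign $s_u$.

Call a block *clear* if $|\langle\hat w_u,z_u\rangle|>\alpha\|z_u\|$. A clear block satisfies $h_{\hat w_u}(z_u)=s_uh_{w_u}(z_u)$. By the second property, each group $E$ has a record whose blocks are all clear. Any such record reveals $s_E=\prod_{u\in E}s_u$.

**Refinement.** Condition on the first half of the data. For each group $E$, of probability $p_E$, and each $u\in E$, keep the second-half records of that group whose blocks other than $u$ are all clear. By (5), a record is kept with probability at least $p_E/2$. The selection does not depend on $z_u$.

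For each kept record, the server computes
$$s_E\,y\prod_{t\in E\setminus\{u\}}h_{\hat w_t}(z_t)=s_uh_{w_u}(z_u).$$
It runs the maximum-margin learner on these exactly labelled Gaussian examples and obtains $\tilde h_{E,u}$. For $K\sim\mathrm{Bin}(M,p)$ we have $\mathbb E[1/(K+1)]\le1/(Mp)$. By (6), the expected error of $\tilde h_{E,u}$ is therefore at most $4d/(np_E)$.

The server predicts $s_E\prod_{u\in E}\tilde h_{E,u}(z_u)$. Its expected misclassification rate is at most
$$\frac1n+\sum_Ep_E\,|E|\,\frac{4d}{np_E}=\frac{1+12kd}{n}\le\frac{13kd}n.$$
Training consists of $k$ singular value decompositions and $3k$ convex quadratic programs.

**The converse.** For $n\ge kd$, Lemma 1 gives $e_0(n)\le4/k$. Theorem 1 then gives $e_T(n)\ge ke_0(n)/6\ge k(d-1)/(114n)$. Every classifier has misclassification rate at least $e_T(n)/4$. ∎

## G PROOF OF THEOREM 6

Write the labels in $\mathbb F_2$ and the records as matrix rows. The matrix $Z$ is uniform and independent of $(W,w)$. We have $X=ZA$, where $A$ consists of the first $d$ columns of $W^{-1}$ and is uniform among $m\times d$ matrices of rank $d$.

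Then $Y=Zc$, where $c=Aw$ is a uniform nonzero vector independent of $w$. The release is therefore independent of $w$, and is an instance of the parity task in dimension $m$. A union bound over wrong parities shows that $m+t$ records determine $c$, except with probability at most $2^{-t}$.

**Upper bound on leakage.** By Lemma 2, assume $\mathbb E[f\mid w,Y]=0$. Condition on $w$ and $c$, and choose bases in which both are first basis vectors. Then
$$A=\begin{pmatrix}1&b\\0&B\end{pmatrix},\qquad Z=(Y,Z'),\qquad X=(Y,\ Yb+Z'B).$$
Condition also on $b$ and $Y$. The matrix $Z'$ is still uniform, and $B$ is independent of it and uniform of full column rank.

Put $\phi(U)=f(w,(Y,Yb+U))$. For uniform $U$, this function has mean zero and second moment $\mathbb E[f^2\mid w,Y]$. Revealing $w$, $c$ and $b$ can only increase the left side of (1). It therefore suffices to bound the second moment of $\mathbb E_B\,\phi(Z'B)$.

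Expand $\phi$ in the characters $\chi_M(U)=(-1)^{\operatorname{tr}(M^\top U)}$. We have $\chi_M(Z'B)=\chi_{MB^\top}(Z')$. The matrix $MB^\top$ has the same column space as $M$. It is uniform among $N\times(m-1)$ matrices with that column space, since its law is invariant under invertible column operations.

The number of $N\times p$ matrices with a given column space of dimension $t$ is $Q_p(t)=\prod_{i=0}^{t-1}(2^p-2^i)$. Parseval's identity and Cauchy–Schwarz give
$$
\begin{aligned}
\mathbb E_{Z'}\big[(\mathbb E_B\,\phi(Z'B))^2\big]
&=\sum_{S:\ 1\le\dim S\le d-1}\frac{\big(\sum_{M:\ \mathrm{col}(M)=S}\hat\phi(M)\big)^2}{Q_{m-1}(\dim S)}\\
&\le\max_{1\le t\le d-1}\frac{Q_{d-1}(t)}{Q_{m-1}(t)}\;\mathbb E\phi^2 .
\end{aligned}
$$
Each factor in the ratio is at most one, so the maximum occurs at $t=1$. Hence $\Lambda(T)\le(2^{d-1}-1)/(2^{m-1}-1)$.

**Learning curves.** Condition on a nonzero training label vector $Y$. In a basis whose first vector is $w$, the training matrix is $(Y,X')$ with $X'$ uniform. The posterior is uniform on $w+\ker(Y,X')$.

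Let $K$ be the number of nonzero kernel vectors. It counts the nonzero $u$ with $X'u\in\{0,Y\}$. These events are pairwise independent, so
$$\mathbb EK=(2^{d-1}-1)2^{1-n},\qquad \mathbb E[K(K-1)]\le(\mathbb EK)^2.$$
A test point orthogonal to the kernel has loss zero, and every other test point has loss one. The conditional error is therefore
$$\mathbb E\frac K{K+1}=\tfrac12\mathbb EK+O\big((\mathbb EK)^2\big),$$
and it is the same for every nonzero $Y$.

The event $Y=0$ has probability $2^{-n}$ and conditional error at most $2^{d-n}$. Applying this calculation in dimensions $d$ and $m$ gives
$$e_0(n)\sim(2^{d-1}-1)2^{-n},\qquad e_T(n)\sim(2^{m-1}-1)2^{-n}.$$

**Optimality.** For any obfuscation $T'$, apply Theorem 1 to each nonzero training label vector and average. This gives
$$e_{T'}(n)\ge(1-o(1))\frac{e_0(n)}{\Lambda(T')+o(1)},$$
and hence $\liminf_ne_{T'}(n)/e_0(n)\ge1/\Lambda(T')$. Taking $T'=T$ shows that the upper bound on $\Lambda(T)$ is an equality. ∎
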